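\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}\newcommand{\F}{\mathrm F}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\col}{\operatorname{col}}
\newcommand{\LM}{\mathrm{LM}}\newcommand{\Adv}{\mathrm{Adv}}

\title{Tensor Estimation from Local Moments without a Warm Start:\\
An Algorithm and a Nearly Matching Low-Degree Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

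\begin{document}
\maketitle

\begin{abstract}
Local moment conditions restrict the noise in a low-rank tensor model only near
the unknown factors. We ask whether they can be used when no initial estimate
is available. Consider $n$ noisy copies of an order-$d$ tensor of side $p$, with
bounded ranks and condition number, and known signal level $\lambda$. The noise
has a known variance bound $\sigma^2$ on the fibers through the true factors, and
no bound elsewhere. It is either symmetric, or centered with comparable $L_1$
and $L_2$ norms. We give a polynomial-time estimator that attains the minimax
rate $\sigma\sqrt{p/n}$ once $n$ exceeds $p^{d-1}+p^{d/2}\sigma^2/\lambda^2$, up to
logarithms. For $d\ge3$, we prove that low-degree polynomial tests need both
terms, up to arbitrarily small powers of $p$. The term $p^{d-1}$ is a new barrier:
it holds at every signal strength, and already for Gaussian noise with unknown
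covariance. For symmetric noise and unlimited computation, order
$p(1+\sigma^2/\lambda^2)$ observations give small relative error.
\end{abstract}

\section{Introduction}

\subsection{Low-Rank Tensor Estimation under Local Moments}

The theory of low-rank tensor estimation is most complete for independent
Gaussian noise. With $n$ replicates, signal level $\lambda$ and noise level
$\sigma$, the optimal error is of order $\sigma\sqrt{p/n}$. Efficient methods reach it
when $n\gtrsim p^{d/2}\sigma^2/\lambda^2$ \cite{RM,HSS,ZX}. Real arrays, however,
often have dependent and heavy-tailed entries, and their noise can be far larger
in some directions than in others.

Zhang, Wang, Li and Sun \cite{ZWLS} observed that gradient descent, when run near
the truth, sees the noise only through contractions with vectors close to the
true factors. They called the moments of these contractions \emph{local moments}
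and stated their error bounds in terms of them. Their guarantees start from an
estimate that is already inside the neighborhood where the moments are
controlled. The initial estimators that they analyze use global moments. This
leaves open whether local moments determine the difficulty of the whole problem,
or only of its last stage. The obstacle is circular: the noise is known to be
small only at the factors that we are trying to find.

We answer this question for replicated tensor PCA with finite local variance.
We use the weakest form of the condition, in which the neighborhood has radius
zero. Ranks and condition number are bounded, the scales $\lambda$ and $\sigma$ are
known, and the noise is symmetric or is centered with an $L_2$--$L_1$
comparison. Our contributions are as follows.
\begin{itemize}
\item[1.] We construct a polynomial-time estimator with error
$O(\sigma\sqrt{p/n})$, where $\sigma^2$ is the local variance, whenever
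\begin{equation}\label{eq:nstar}
n\gtrsim n_*:=p^{d-1}\log p+p^{d/2}(\sigma/\lambda)^2\log^6p .
\end{equation}
It needs no initial value, no incoherence, no independence between entries, and
no bound on any global moment (Theorem \ref{thm:upper}).
\item[2.] For every $d\ge3$ and every signal strength, we construct Gaussian
models with local variance at most $\sigma^2$ on which low-degree polynomial tests
fail for $n\le p^{d-1-\xi}$, for any fixed $\xi>0$ (Theorem \ref{thm:lower}).
Together with the known bound for independent noise, this matches both exponents
in \eqref{eq:nstar}.
\item[3.] We show that this barrier is computational. For symmetric noise, an
inefficient estimator is consistent when $n\gg p(1+\sigma^2/\lambda^2)$
(Proposition \ref{prop:stat}).
\end{itemize}
Thus, for weak signals with $\sigma^2/\lambda^2\ge p^{d/2-1}$, local moments give the
full performance available under independent Gaussian noise, up to logarithms in
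the sample size. For $\lambda\asymp\sigma$, the low-degree threshold moves from
$p^{d/2}$ to $p^{d-1}$, and a stronger signal does not lower it.

Section \ref{sec:method} develops the estimator. Section \ref{sec:theory} states
the guarantees and the lower bound, with extensions to infinite local variance
and to regression. Section \ref{sec:disc} concludes. Proofs are in the
appendices.

\subsection{Related Literature}

Computational thresholds for Gaussian tensor PCA are studied in
\cite{RM,HSS,ZX,KWB}, and for the replicated model in \cite{DH}. Heavy tails with
independent entries are treated in \cite{DHS,AY,SX}. For dependent entries one can
apply Minsker's matrix estimator \cite{Min} to an unfolding, but it requires
global bounds on both the row and the column variance. Lugosi and Mendelson
\cite{LM} estimate a vector mean with direction-dependent accuracy. Their bound
involves the tail of the covariance spectrum and does not exploit low rank.
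Whitening before a spectral step is analyzed for heteroskedastic matrix models
in \cite{LR,LK}. Table \ref{tab} compares the closest results.

\begin{table}[ht]\centering\small
\caption{Sample sizes for efficient recovery, omitting logarithms.}\label{tab}
\begin{tabular}{lll}\toprule
Reference & Scale condition on the noise & Requirement\\\midrule
\cite{HSS,ZX} & independent Gaussian entries & $p^{d/2}\sigma^2/\lambda^2$\\
\cite{DHS,AY} (spread factors) & independent entries, finite variance & $p^{d/2}\sigma^2/\lambda^2$\\
\cite{Min} on an unfolding & global variance & $p^{\lceil d/2\rceil}\sigma^2/\lambda^2$\\
\cite{ZWLS} & local moments, positive radius & a warm start\\
This article & local variance, radius zero & $p^{d-1}+p^{d/2}\sigma^2/\lambda^2$\\\bottomrule
\end{tabular}\end{table}

We borrow several tools. The exchangeability bound on leverage is from
\cite{CLM}, and spectral truncation is from \cite{Min}. Contracting two copies of
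an odd-order tensor is standard \cite{HSS,BM}. Our recursive splitting into row
and column blocks resembles the graph decomposition in \cite{LLV}. The
low-degree computation follows that for negatively spiked Wishart matrices
\cite{BKW}, and the underlying hard problem is a planted polynomial system of
the kind studied in \cite{HK}. The new ingredients are an estimator that combines
two one-sided variance bounds (Theorem \ref{thm:assemble}), and an encoding that
makes all fibers of a tensor vanish through one scalar equation (Lemma
\ref{lem:measure}).

\subsection{Notation}

Calligraphic letters denote tensors in $(\R^p)^{\otimes d}$, where $d,p\ge2$. We
write $\cX_{(k)}\in\R^{p\times p^{d-1}}$ for the mode-$k$ matricization, $\times_k$
for the mode product, $\circ$ for the outer product, and $\otimes$ for the Kronecker
product. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_\F$ is Frobenius,
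and $e_l$ is a coordinate vector. In the upper bounds, $C$ depends only on $d$ and
the parameter $\kappa\ge1$ below. We put $\rho=\kappa^{2d}$.

\section{Methodology}\label{sec:method}

\subsection{Model and Local Moments}

We observe independent copies $\cY_1,\dots,\cY_n$ of
\begin{equation}\label{eq:model}
\cY=\cA+\cE,\qquad \cA=\mathcal S\times_{j=1}^dU_j,
\end{equation}
where $U_j\in\R^{p\times r_j}$ has orthonormal columns. Let
$V_k=\otimes_{j\ne k}U_j$.

\begin{assumption}\label{as:signal}
The $r_k$-th singular value of $\cA_{(k)}$ is at least $\lambda>0$ for each $k$, and
$\|\cA\|_\F\le\kappa\lambda$. In particular, $r_k\le\kappa^2$.
\end{assumption}

Following \cite{ZWLS}, define the local moments of order $a$ and radius $\delta$ by
\[
\LM_0(a,\delta)=\sup\E|\cE\times_{j=1}^dv_j^\top|^a,\qquad
\LM_k(a,\delta)=\sup\max_{l\le p}\E|\cE\times_{j\ne k}v_j^\top\times_ke_l^\top|^a .
\]
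The suprema run over unit vectors $v_j$ at distance at most $\delta$ from
$\col(U_j)$.

\begin{assumption}\label{as:local}
$\LM_k(2,0)\le\sigma^2$ for $0\le k\le d$, where $\sigma>0$.
\end{assumption}

This constrains the projection of $\cE$ on an unknown subspace of dimension
$O(p)$. It is implied by the same condition at any positive radius, and it gives
\begin{equation}\label{eq:fiber}
\E\|\cE_{(k)}V_k\|_\F^2\le\rho p\sigma^2 .
\end{equation}
We also need to say in what sense the noise is centered.

\begin{assumption}\label{as:center}
One of the following holds.
\begin{itemize}
\item[(S)] $\cE$ and $-\cE$ have the same law.
\item[(R)] $\cE$ has mean zero and finite covariance, and for all tensors $\cT$,
\[\|\langle\cE,\cT\rangle\|_{L_2}\le\kappa\|\langle\cE,\cT\rangle\|_{L_1}+\sigma\|\cT\|_\F .\]
\end{itemize}
\end{assumption}

Under (S), even the mean need not exist. Condition (R) puts no bound on the
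covariance. It covers all linear images of centered vectors whose marginals have
equivalent $L_2$ and $L_a$ norms for some $a>2$. It also covers all centered noise
with covariance at most $\sigma^2I$. A zero mean alone would not be enough.

\begin{example}
Let $\cA_j=\lambda e_j^{\circ d}$ for $j=1,2$, and let $B$ be Bernoulli with mean
$\pi$. The model with signal $\cA_1$ and noise $(1-B/\pi)\cA_2$ has centered noise
with zero local moments. So does the model with the indices exchanged. With
probability at least $1-n\pi$, every observation in either model equals
$\cA_1+\cA_2$. Since $\pi$ is arbitrary, no sample size separates them uniformly.
\end{example}

\subsection{A Filter That Preserves the Unknown Factors}

The first step shrinks every direction in which the observed fibers are large.
By \eqref{eq:fiber}, this barely changes $V_k$, although $V_k$ is unknown.

Let $D_1,\dots,D_{2n_1}$ be independent copies of a random $p\times N$ matrix $D$,
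with $N\ge2$. Given $\nu>0$ and $\theta\in(0,1)$, set
$s=2\nu^2/\theta^3$, $\tau=2N/\theta^2$ and
$n_1=\lceil8(\tau+1)\log(N/\theta)\rceil$. Define
\[
W_1=I+\frac1{n_1s}\sum_{i\le n_1}D_i^\top D_i,\qquad
W=I+\frac1{n_1s}\sum_{i\le2n_1}D_i^\top D_i,\qquad F=W^{-1/2}.
\]
Let $|X|_*=\|XW_1^{-1/2}\|_\F$, and let $\Pi(X)=X\min\{1,\sqrt{\tau s}/|X|_*\}$ be
truncation in this norm.

\begin{lemma}\label{lem:filter}
Suppose that $\E\|DV\|_\F^2\le\nu^2$ for a fixed matrix $V$. With probability at
least $1-3\theta$ over the sample, the following hold for a fresh copy $D$:
\begin{itemize}
\item[(i)] $\|(I-F)V\|_\F\le\theta$;
\item[(ii)] $\PP\{\Pi(D)\ne D\}\le\theta$;
\item[(iii)] $\E\|\Pi(D)Fx\|^2\le2s\|x\|^2$ for all $x\in\R^N$.
\end{itemize}
The moment assumption is used only for (i).
\end{lemma}

\subsection{Combining One-Sided Variance Bounds}

Filtering in one mode controls the row variance of an unfolding. Filtering in
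another controls its column variance. We cannot simply compose the two filters,
because the first can move uncontrolled noise into the fibers needed by the
second. Instead, we use the two filtered data sets on complementary blocks, which
are learned from the data.

\begin{theorem}\label{thm:assemble}
Let $Z^r,Z^c$ be random $N_0\times N_0$ matrices, with $N_0\ge2$. Let $\omega>0$ and
$\eta,\theta\in(0,1/4]$ be known. Suppose that deterministic matrices $M,M^r,M^c$
satisfy
\[
\E(Z^r-M^r)(Z^r-M^r)^\top\preceq\eta^2\omega^2I,\qquad
\E(Z^c-M^c)^\top(Z^c-M^c)\preceq\eta^2\omega^2I,
\]
and that $\|M^\bullet\|_\F\le\omega/4$ and $\|M^\bullet-M\|_\F\le\varepsilon_0$ for
$\bullet\in\{r,c\}$. Put $T=\lfloor\log_2N_0\rfloor+1$. From
$O(T\eta^{-2}\log(N_0T/\theta))$ independent copies of each random matrix, one can
compute $\widehat M$ in polynomial time such that, with probability at least
$1-\theta$,
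\[
\|\widehat M-M\|\le18T\eta\omega+2\varepsilon_0 .
\]
\end{theorem}

To apply this to tensors, let $h=\lfloor d/2\rfloor$. Regard $\cX$ as a list of
$p^{d-2h}$ matrices $X_l$ of size $p^h\times p^h$. Rows index the first $h$ modes,
columns index the last $h$, and $l$ indexes the middle mode if there is one.
Define
\[
B(\cX,\cX')=\sum_lX_l\otimes X_l',\qquad\text{so that}\quad
\|B(\cX,\cX')\|_\F\le\|\cX\|_\F\|\cX'\|_\F .
\]
Algorithm \ref{alg} gives the estimator. Here $\theta$ is a small constant depending
on $(d,\kappa)$, $N=p^{d-1}$, $N_0=p^{2h}$, and $n_2$ is specified in Appendix
\ref{app:upper}. Every use of data draws fresh observations.

\begin{algorithm}[ht]\caption{Estimation without a warm start}\label{alg}
\textbf{Input:} the data, $\lambda,\sigma,\kappa$, the ranks, and the case (S) or (R).
\begin{enumerate}
\item For each $k$, build $(F,\Pi)$ from $D=\cY_{(k)}$ with
$\nu^2=2\rho p\sigma^2+2\kappa^2\lambda^2$. Let $\Phi_k(\cY)$ be the tensor whose
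mode-$k$ matricization is $\Pi(\cY_{(k)})F$ under (S), and $\cY_{(k)}F$ under (R).
\item Form copies of $Z^r=B(\bar\cX,\bar\cX')$, where $\bar\cX,\bar\cX'$ are independent
averages of $n_2$ copies of $\Phi_d(\cY)$. Form $Z^c$ likewise from $\Phi_1$. Apply
Theorem \ref{thm:assemble} with $\omega=16\kappa^2\lambda^2$ and $\eta=\theta/T$.
Take a best approximation of $\widehat M$ of rank at most $\rho$. Rearrange it so that
rows index mode $1$ of the first copy, and let $\widehat U_1$ hold its top $r_1$ left
singular vectors. Relabel the modes and repeat to obtain every $\widehat U_k$.
\item For each $k$, build a filter $F'$ from differences $D=(\cY-\cY')_{(k)}$ with
$\nu^2=4\rho p\sigma^2$, and call its scale parameter $s'$. Put
$L_k=F'(\otimes_{j\ne k}\widehat U_j)$. Compute a location estimate $\widehat G_k$
from $n_3=\lfloor n/(2d)\rfloor$ copies of $\cY_{(k)}L_k$. Under (R), use the mean.
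Under (S), minimize the average Huber loss of the Frobenius distance, with
threshold $3t$, where $t^2=2\rho s'/\theta$.
\item Let $\widetilde U_k$ hold the top $r_k$ left singular vectors of $\widehat G_k$,
and let $\widetilde V=\otimes_{j\ne1}\widetilde U_j$.
\end{enumerate}
\textbf{Return} $\widehat\cA_{(1)}=\widehat G_1(\widetilde V^\top L_1)^{-1}\widetilde V^\top$
(or zero if the inverse does not exist).
\end{algorithm}

\section{Statistical and Computational Guarantees}\label{sec:theory}

\subsection{The Minimax Rate in Polynomial Time}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, and let Assumptions \ref{as:signal}--\ref{as:center} hold with the
inputs of Algorithm \ref{alg} known. If $n\ge Cn_*$, then with probability at
least $0.9$,
\[
\|\widehat\cA-\cA\|_\F\le C\sigma\sqrt{p/n}.
\]
For $\beta\in(0,1/2)$ and $n\ge Cn_*\log(1/\beta)$, combining independent runs gives
error at most $C\sigma\sqrt{p\log(1/\beta)/n}$ with probability at least $1-\beta$.
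\end{theorem}

The algorithm uses polynomially many matrix decompositions of side at most $p^d$
and, under (S), $d$ smooth convex minimizations. Its rate is minimax optimal for
$\kappa\ge2$. Indeed, take independent $N(0,\sigma^2)$ entries and
$\cA=a\circ e_1^{\circ(d-1)}$ with $\|a-1.5\lambda e_1\|\le\lambda/2$. This is a
Gaussian location model on a $p$-dimensional ball, whose minimax error has order
$\sigma\sqrt{p/n}$ when $n\ge p\sigma^2/\lambda^2$.

\subsection{A Barrier at Every Signal Strength}

For two laws $\PP,\QQ$ of the whole sample, let
\[
\Adv_K(\PP,\QQ)=\sup_{1\le\deg f\le K}
\frac{|\E_\PP f-\E_\QQ f|}{\sqrt{\operatorname{Var}_\QQ f}} .
\]
When this tends to zero, no polynomial of degree $K$ separates the two laws, even
weakly. For $K$ a power of $p$, this is standard evidence of computational
hardness \cite{KWB}. It is not a proof of hardness for all algorithms.

\begin{theorem}\label{thm:lower}
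Fix $d\ge3$ and $\xi\in(0,1)$. There are constants $c,C',p_0>0$, depending only on
$(d,\xi)$, such that the following holds for all $p\ge p_0$ and $\lambda,\sigma>0$.
There exist an integer $q\in[p^c,p]$, a centered Gaussian law on tensors, and priors
$\pi_{b,\pm}$, $1\le b\le q$, on models \eqref{eq:model} with these properties.
\begin{itemize}
\item[(a)] Under $\pi_{b,\pm}$, the signal is $\pm\lambda u^{\circ d}$ with $\|u\|=1$ and
$\|u-e_b\|\le p^{-d}$. The noise is centered Gaussian, and
$\max_k\LM_k(2,\delta)\le\sigma^2$ for all $0\le\delta\le\{p(1+\lambda/\sigma)\}^{-C'}$.
\item[(b)] Let $\PP_{b,\pm}$ be the law of $n$ observations from one model drawn
from $\pi_{b,\pm}$. Let $\QQ$ be the law of $n$ independent draws from the centered
Gaussian law. If $n\le p^{d-1-\xi}$ and $K\le p^c$, then
\[\Adv_K(\PP_{b,\pm},\QQ)\le p^{-c}\quad\text{for every $b$ and both signs.}\]
\end{itemize}
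\end{theorem}

To see what this says about estimation, suppose that an estimator has error at most
$\lambda/2$ with probability $0.9$ on all these models. The $2q$ events
$\|\widehat\cA\mp\lambda e_b^{\circ d}\|_\F\le0.6\lambda$ are disjoint. One of them
therefore has probability at most $1/(2q)$ under $\QQ$, but at least $0.9$ under
its own $\PP_{b,\pm}$. So the estimator would solve a testing problem on which
low-degree polynomials fail.

The argument still gives advantage $0.4$ when $b$ is revealed. Even knowing the
factors to accuracy $p^{-d}$ therefore leaves the sign of the signal hidden in
the low-degree sense. This helps explain why \cite{ZWLS} ask for a moment radius
at least as large as the initial error.

The second term of \eqref{eq:nstar} is already known to be needed. With
independent Gaussian entries and a random sign factor, the advantage vanishes
when $n\le p^{d/2-\xi}\sigma^2/\lambda^2$ and $K$ is a small power of $p$
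\cite[Section 3.1]{KWB}. We recall the calculation in Appendix \ref{app:lower}.

Far fewer observations suffice without a constraint on computation. The next
result applies in particular to the models of Theorem \ref{thm:lower}.

\begin{proposition}\label{prop:stat}
Under Assumptions \ref{as:signal}, \ref{as:local} and \ref{as:center}(S), if
$n\ge Cp$, there is an estimator such that, with probability at least $0.9$,
$\|\widehat\cA-\cA\|_\F^2\le C\lambda\sigma\sqrt{p/n}$.
\end{proposition}

\subsection{Infinite Local Variance and Tensor Regression}

\begin{corollary}\label{cor}
Let Assumption \ref{as:signal} hold. In each case below, a polynomial-time estimator
that knows the stated parameters achieves the bound with probability at least $0.9$.
\begin{itemize}
\item[(a)] In model \eqref{eq:model}, suppose that (S) holds and
$\max_k\LM_k(1+\epsilon,0)\le\sigma^{1+\epsilon}$ for some $\epsilon\in(0,1]$. Suppose
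that $n\ge Cn_*$, with $\sigma^2$ in \eqref{eq:nstar} replaced by
$\sigma^2(np)^{(1-\epsilon)/(1+\epsilon)}$. Then the error is at most
$C\sigma p^{1/(1+\epsilon)}n^{-\epsilon/(1+\epsilon)}$.
\item[(b)] Consider $\cY=\langle\cA,\cX\rangle+\cE$, where the observed covariate $\cX$
is contracted with the first $d_0$ modes of $\cA$. Let $\cX$ and $\cE$ be independent and
centered, and let $\cX$ have identity covariance. Suppose that every linear functional
$f$ of either tensor satisfies $\|f\|_{L_4}\le\kappa\|f\|_{L_2}<\infty$, and that $\cE$
satisfies Assumption \ref{as:local} in the response modes. If
$n\ge C(n_*+p^{d/2}\log^6p)$, then the error is at most $C(\sigma+\lambda)\sqrt{p/n}$.
\end{itemize}
\end{corollary}

We do not claim that these extensions are optimal.

\section{Conclusion and Discussion}\label{sec:disc}

Under Assumptions \ref{as:signal}--\ref{as:center}, local variance can replace
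global variance throughout tensor PCA, including initialization. The minimax rate
is unchanged. Our estimator pays an additive $p^{d-1}\log p$ observations, and for
$d\ge3$ low-degree tests cannot improve this exponent.

Three questions remain. One is the threshold at radii larger than the inverse
polynomial radius of Theorem \ref{thm:lower}. Another is the best efficient rate for
weak signals with infinite local variance. The third is whether the barrier can be
derived from a standard average-case assumption.

\appendix
\section{Proofs for Section \ref{sec:method}}

\subsection{Proof of Lemma \ref{lem:filter}}

Each of the three claims fails with probability at most $\theta$.

(i) For $f\in(0,1]$ we have $(1-f)^2\le f^{-2}-1$, so $(I-F)^2\preceq W-I$. Hence
$\E\|(I-F)V\|_\F^2\le2\nu^2/s=\theta^3$. Apply Markov's inequality.

(ii) Put $S=n_1sW_1$, $G=DS^{-1}D^\top$ and $g=\tr\{D(S+D^\top D)^{-1}D^\top\}$.
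The variable $g$ and the $n_1$ variables $\tr\{D_i(S+D^\top D)^{-1}D_i^\top\}$ are
exchangeable, and their sum is at most $N$. Thus $\E g\le N/(n_1+1)$. Also
\[
g=\tr\{G(I+G)^{-1}\}\ge\frac{\tr G}{1+\tr G},\qquad\tr G=\frac{|D|_*^2}{n_1s}.
\]
So $\Pi(D)\ne D$ forces $g>\tau/(n_1+\tau)$. As $n_1\ge\tau$, this has
unconditional probability at most $2N/\tau=\theta^2$. Apply Markov's inequality to
the conditional probability.

(iii) Condition on $W_1$, and let $\Sigma=W_1+s^{-1}\E\Pi(D)^\top\Pi(D)$. We have
$\Pi(D)^\top\Pi(D)\preceq\tau sW_1$. Therefore the independent matrices
\[
\Sigma^{-1/2}\{W_1+s^{-1}\Pi(D_i)^\top\Pi(D_i)\}\Sigma^{-1/2},\qquad n_1<i\le2n_1,
\]
are positive semidefinite, with mean $I$ and norm at most $\tau+1$. By the matrix
Chernoff inequality \cite{Tr}, their average dominates $I/2$ except with
probability $N\exp\{-n_1/(8(\tau+1))\}\le\theta$. Since
$\Pi(D_i)^\top\Pi(D_i)\preceq D_i^\top D_i$, this gives $\Sigma\preceq2W$. Multiply
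by $F$ on both sides. \qed

\subsection{Proof of Theorem \ref{thm:assemble}}

\noindent\textit{Step 1.} (One variance bound recovers all but a few columns)

Let $Z$ be a random $a\times b$ matrix with $1\le a,b\le N_0$. Suppose that
$\E(Z-M_0)(Z-M_0)^\top\preceq\eta^2\omega^2I$ and $\|M_0\|_\F\le\omega/4$. Put
$H=(I+Z^\top Z/\omega^2)^{-1}$, so that $0\prec H\preceq I$ and $\|ZH\|\le\omega/2$.
Let $\widehat H$ and $\widehat\Psi$ be the averages of $H$ and $ZH$ over
$O(\eta^{-2}\log(N_0T/\theta))$ copies. By the matrix Hoeffding inequality
\cite{Tr}, except with probability $\theta/(2T)$,
\[
\|\widehat H-\E H\|\le\eta,\qquad\|\widehat\Psi-\E ZH\|\le\eta\omega .
\]
For unit vectors $x,y$, we have
$|x^\top\E\{(Z-M_0)H\}y|\le\E\|(Z-M_0)^\top x\|\le\eta\omega$. Hence
$\|\widehat\Psi-M_0\widehat H\|\le9\eta\omega/4$. Let $Q$ project on the eigenvectors
of $\widehat H$ with eigenvalue at least $1/4$. Then
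\begin{equation}\label{eq:block}
\|\widehat\Psi\widehat H^{-1}Q-M_0Q\|\le9\eta\omega .
\end{equation}
On unit vectors in $\ker Q$, the quadratic form of $I-\E H$ is at least
$3/4-\eta\ge1/2$. Since $0\preceq I-H\preceq Z^\top Z/\omega^2$,
\begin{equation}\label{eq:dim}
\dim\ker Q\le2\tr(I-\E H)\le2\E\|Z\|_\F^2/\omega^2\le4a\eta^2+\tfrac14\le a/2 .
\end{equation}
The bound involves the number of rows, and not the number of columns.

\medskip\noindent\textit{Step 2.} (Recursion)

Start with row and column spaces $R_0=K_0=\R^{N_0}$. Restricting to a block
$R_j\times K_j$, in orthonormal bases, preserves the hypotheses of Step 1. In round
$j$, use fresh copies as follows.

Apply Step 1 to the restriction of $Z^r$. This gives $K_{j+1}\subseteq K_j$ and an
estimate of $M^r$ on $R_j\times(K_j\ominus K_{j+1})$. Apply it also to the transposed
restriction of $Z^c$. This gives $R_{j+1}\subseteq R_j$ and an estimate of $M^c$ on
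$(R_j\ominus R_{j+1})\times K_j$, of which we keep the part on
$(R_j\ominus R_{j+1})\times K_{j+1}$.

The remaining block is $R_{j+1}\times K_{j+1}$. By \eqref{eq:dim}, the larger of the
two dimensions at least halves. Within $T$ rounds one space is zero, and we stop.

Let $\widehat M$ be the sum of the block estimates. By \eqref{eq:block}, their errors
total at most $18T\eta\omega$ in spectral norm. The blocks form an orthogonal
decomposition of matrix space for the Frobenius inner product. Replacing $M^r$ by
$M$ on all blocks of the first kind thus costs at most $\varepsilon_0$ in total. The same
holds for $M^c$. A union bound completes the proof. \qed

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:upper}}

We use two elementary facts. First, if $\|f\|_{L_2}\le K\|f\|_{L_1}+a<\infty$ and
$\PP(\Omega^c)\le1/(4K^2)$, then Cauchy--Schwarz on $\Omega^c$ gives
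\begin{equation}\label{eq:untrunc}
\|f\|_{L_2}\le2K\|f1_\Omega\|_{L_2}+2a .
\end{equation}
Second, let $X$ have rank $r$, with nonzero singular values at least $a$. Let
$P,\widehat P$ project on the top $r$ left singular vectors of $X,\widehat X$. Since
$\|(I-\widehat P)X\|_\F\le2\|\widehat X-X\|_\F$,
\begin{equation}\label{eq:wedin}
\|\widehat P-P\|_\F\le3\|\widehat X-X\|_\F/a .
\end{equation}
Take $\theta\le\min\{1/(8\kappa^2),1/(160d)\}$; one more restriction appears in Step 3.
Each step is conditional on the success of the earlier ones.

\medskip\noindent\textit{Step 1.} (Filtered observations)

Let $\cA^k=\E\Phi_k(\cY)$. We claim that, for unit $x$,
\begin{equation}\label{eq:clean}
\|\cA^k-\cA\|_\F\le5\theta\kappa\lambda,\qquad
\E\|(\Phi_k(\cY)-\cA^k)_{(k)}x\|^2\le C(p\sigma^2+\lambda^2).
\end{equation}
Write $A=\cA_{(k)}$ and $E=\cE_{(k)}$. By \eqref{eq:fiber}, Lemma \ref{lem:filter}
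applies with $V=V_k$. Since $A=AV_kV_k^\top$, part (i) gives
$\|AF-A\|_\F\le\theta\kappa\lambda$.

Under (S), the variance bound is part (iii). As $\Pi$ is odd,
\[
\E\Pi(A+E)=\E\,\tfrac12\{\Pi(E+A)-\Pi(E-A)\}.
\]
By (ii), the variable on the right equals $A$ except with probability $2\theta$.
Its $|\cdot|_*$ norm is always at most $|A|_*$, because $\Pi$ is a projection on a
convex set in that Hilbert norm. Hence $|\E\Pi(A+E)-A|_*\le4\theta|A|_*$. The bias
bound follows from $\|XF\|_\F\le|X|_*\le\|X\|_\F$.

Under (R), the mean is $AF$. Apply \eqref{eq:untrunc} to each of the $p$ coordinates of
$EFx$, with $\Omega=\{\Pi(A+E)=A+E\}$. By (iii),
\[
\E\|EFx\|^2\le8\kappa^2\E\{\|EFx\|^21_\Omega\}+8p\sigma^2
\le8\kappa^2(4s+2\kappa^2\lambda^2)+8p\sigma^2 .
\]
This proves \eqref{eq:clean}.

\medskip\noindent\textit{Step 2.} (One-sided variances)

Write $\bar\cX=\cA^d+\cN$ and $\bar\cX'=\cA^d+\cN'$, and let $N_l$ be the slices of $\cN$.
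Sum \eqref{eq:clean} over the $p^{h-1}$ values of the column indices other than mode $d$.
For every array $y$, this gives
\begin{equation}\label{eq:gram}
\E\sum_b\Big(\sum_{a,l}(N_l)_{ab}\,y_{al}\Big)^2\le\alpha\|y\|_\F^2,\qquad
\alpha=\frac{Cp^{h-1}(p\sigma^2+\lambda^2)}{n_2}.
\end{equation}
Fix a tensor $\cX$ and a vector $x=(x_{aa'})$. Apply \eqref{eq:gram} to
$y_{al}=\sum_{a'}x_{aa'}(X_l)_{a'b'}$ and sum over $b'$. We obtain
\[
\E B(\cN,\cX)B(\cN,\cX)^\top\preceq\alpha\,I\otimes\sum_lX_lX_l^\top .
\]
The same holds with the arguments and the Kronecker factors exchanged. Moreover,
\eqref{eq:gram} gives $\E\sum_lN_lN_l^\top\preceq p^{d-2h}\alpha I$.

Let $M^r=B(\cA^d,\cA^d)$. Then $Z^r-M^r=B(\cN,\cA^d)+B(\cA^d,\cN')+B(\cN,\cN')$.
Cross terms have mean zero, and $\|\cA^d\|_\F\le2\kappa\lambda$. Therefore
\[
\E(Z^r-M^r)(Z^r-M^r)^\top\preceq(8\kappa^2\lambda^2\alpha+p^{d-2h}\alpha^2)I .
\]
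Choose $n_2=\lceil C\eta^{-2}(p^{d/2}\sigma^2/\lambda^2+p^{d/2-1})\rceil$, so that
$p^{d/2-h}\alpha\le\eta^2\lambda^2$. The last bound is then at most
$9\kappa^2\eta^2\lambda^4I\preceq\eta^2\omega^2I$. With $M=B(\cA,\cA)$, we also have
$\|M^r\|_\F\le\omega/4$ and $\|M^r-M\|_\F\le15\theta\kappa^2\lambda^2$.

Exchanging rows and columns gives the hypotheses for $Z^c$. Theorem
\ref{thm:assemble} now yields
\[\|\widehat M-M\|\le318\,\theta\kappa^2\lambda^2 .\]

\noindent\textit{Step 3.} (Initial factors)

The rank of $M$ is at most $(r_1\cdots r_h)^2\le\rho$. The low-rank approximation of
$\widehat M$ is therefore within $2\sqrt{2\rho}\,\|\widehat M-M\|$ of $M$ in
Frobenius norm.

After rearrangement, the columns of $M$ lie in $\col(U_1)$. For a unit
$u\in\col(U_1)$,
\[
\|B(\cA\times_1u^\top,\cA)\|_\F\ge\lambda\|\cA\times_1u^\top\|_\F\ge\lambda^2 .
\]
For even $d$, the first inequality follows from $\|\cA\|_\F\ge\lambda$. For odd $d$,
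the map $B(\cdot,\cA)$ applies $\cA_{(h+1)}^\top$ to the middle-mode fibers, and these
lie in $\col(U_{h+1})$. By \eqref{eq:wedin}, after relabeling,
$\|\widehat U_k\widehat U_k^\top-U_kU_k^\top\|_\F\le C_0\theta$ for every $k$. Here
$C_0$ depends on $(d,\kappa)$ but not on $\theta$. Fix $\theta$ so that
$dC_0\theta\le1/4$. Then all singular values of
$V_k^\top(\otimes_{j\ne k}\widehat U_j)$ are at least $3/4$.

\medskip\noindent\textit{Step 4.} (Estimation at the local noise level)

Apply Lemma \ref{lem:filter} to the differences $D=(\cE-\cE')_{(k)}$. By (i), all
singular values of $V_k^\top L_k$ are at least $1/2$. Also $\|L_k\|\le1$. Thus
$G_k=\cA_{(k)}L_k$ has column space $\col(U_k)$ and nonzero singular values at
least $\lambda/2$. A fresh observation gives $\cY_{(k)}L_k=G_k+\zeta$, with
$\zeta=\cE_{(k)}L_k$. We claim that, except with probability $9\theta$,
\begin{equation}\label{eq:G}
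\|\widehat G_k-G_k\|_\F\le\Delta:=C\sigma\sqrt{p/n}.
\end{equation}

Under (R), Jensen's inequality shows that $\cE-\cE'$ satisfies (R) with constants
$\sqrt2\kappa$ and $\sqrt2\sigma$. By \eqref{eq:untrunc}, (ii) and (iii),
$\E\|\zeta\|_\F^2\le\E\|DL_k\|_\F^2\le Cp\sigma^2$. Chebyshev's inequality gives
\eqref{eq:G}.

Under (S), parts (ii) and (iii) give
$\PP(\|DL_k\|_\F>t)\le\theta+2\rho s'/t^2=2\theta$. Now $\cE$ is the average of
$\cE+\cE'$ and $\cE-\cE'$, which have the same law. Hence
$\PP(\|\zeta\|_\F>t)\le4\theta$. Except with probability $8\theta$, at least half of
the $n_3$ errors have norm at most $t$. The convex Huber objective is then
$\frac12$-strongly convex on the ball of radius $2t$ about $G_k$.

Its gradient at $G_k$ is an average of independent symmetric variables of norm at
most $3t$. Except with probability $\theta$, it has norm at most
$g=3t/\sqrt{\theta n_3}<t$. Along any ray from $G_k$, the objective is therefore
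strictly increasing beyond distance $2g$. Since $t\le C\sigma\sqrt p$, this proves
\eqref{eq:G}.

\medskip\noindent\textit{Step 5.} (Conclusion)

By \eqref{eq:wedin} and \eqref{eq:G}, each $\widetilde U_k$ can be rotated to within
$6\Delta/\lambda$ of $U_k$ in Frobenius norm. Such rotations do not change
$\widehat\cA$. Because $n\ge Cp\sigma^2/\lambda^2$, we may assume that
$\|\widetilde V-V_1\|\le6d\Delta/\lambda\le1/4$. We have the identity
$\cA_{(1)}=G_1(V_1^\top L_1)^{-1}V_1^\top$. This inverse and the one defining
$\widehat\cA$ both have norm at most $4$, and $\|G_1\|_\F\le\kappa\lambda$. Hence
\[
\|\widehat\cA-\cA\|_\F\le4\Delta+C\kappa\lambda\|\widetilde V-V_1\|\le C\Delta .
\]
The failure probabilities sum to at most $16d\theta\le0.1$. The filters use
$Cp^{d-1}\log p$ observations. Stage 2 of the algorithm uses
$C(p^{d/2}\sigma^2/\lambda^2+p^{d/2-1})\log^6p$. Together these are at most $n/2$.

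For the last assertion, run the algorithm on $O(\log(1/\beta))$ disjoint groups. By
Hoeffding's inequality, more than half succeed with probability at least $1-\beta$.
The output with the smallest median distance to all outputs then has at most three
times the error bound of one run. \qed

\subsection{Proof of Corollary \ref{cor}}

(a) Under (S), Assumption \ref{as:local} enters only through the bound
$\tr\{V^\top(W-I)V\}\le\theta^2$ behind Lemma \ref{lem:filter}(i). Let $x_j$ run over
the entries of the matrices $\cE_{(k)}V_k$ used in one filter. There are at most
$4n_1p\rho$ of them. With probability at least $1-\theta$,
\[
\sum_jx_j^2\le\Big(\sum_j|x_j|^{1+\epsilon}\Big)^{2/(1+\epsilon)}
\le Cn_1p\,\sigma^2(np)^{(1-\epsilon)/(1+\epsilon)} .
\]
So that bound holds when the algorithm is run with
$C\sigma^2(np)^{(1-\epsilon)/(1+\epsilon)}$ in place of $\sigma^2$. The rest of the proof
is unchanged.

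(b) Apply Theorem \ref{thm:upper} to $\cX\circ\cY=\cA+\cN_1+\cN_2$, where
$\cN_1=\cX\circ\cE$ and $\cN_2=\cX\circ\langle\cA,\cX\rangle-\cA$. Both are centered.
Conditioning on $\cE$ and using Minkowski's inequality, every linear functional $f$
of $\cN_1$ has $\|f\|_{L_4}\le\kappa^2\|f\|_{L_2}$. H\"older's inequality then gives
$\|f\|_{L_2}\le\kappa^4\|f\|_{L_1}$. By independence, the local second moments of
$\cN_1$ are at most $\sigma^2$. Also
\[
\E\langle\cN_2,\cT\rangle^2\le
\E\{\|\langle\cT,\cX\rangle\|_\F^2\|\langle\cA,\cX\rangle\|_\F^2\}
\le\kappa^6\lambda^2\|\cT\|_\F^2 .
\]
By the triangle inequality, $\cN_1+\cN_2$ satisfies Assumptions \ref{as:local} and
\ref{as:center}(R) with parameters $\kappa^4$ and $C(\sigma+\lambda)$. \qed

\subsection{Proof of Proposition \ref{prop:stat}}

We use a median-of-means depth estimator. Form $m=\lceil Cp\rceil$ block averages
$\bar\cY_j=\cA+\bar\cE_j$, each of $\lfloor n/m\rfloor$ observations. Call a tensor
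$\mathcal B$ feasible if, for every $\cT$ of Tucker ranks at most $(r_1,\dots,r_d)$,
at most $0.6m$ blocks have $\langle\bar\cY_j-\mathcal B,\cT\rangle>0$. The feasible
set is closed. Let $\widehat\cA$ be an element of least Frobenius norm, or zero if
the set is empty.

The sets $\{\cX:\langle\cX,\cT\rangle>0\}$ are defined by one polynomial inequality of
degree $d+1$ in $O(p)$ parameters. Their VC dimension is therefore $O(p)$ \cite{GJ}.
By symmetry and the VC inequality, $\cA$ is feasible with probability at least $0.95$.

The bound on $\LM_0$ gives $\E\langle\cE,\cA\rangle^2\le\rho\kappa^2\lambda^2\sigma^2$.
By the Chebyshev and Markov inequalities, with probability at least $0.95$, more
than $0.6m$ blocks have $\langle\bar\cE_j,\cA\rangle\ge-t$, where
$t=C\lambda\sigma\sqrt{p/n}$. One of these blocks also has
$\langle\bar\cY_j-\widehat\cA,\cA\rangle\le0$. Since
$\|\widehat\cA\|_\F\le\|\cA\|_\F$, we conclude that
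$\|\widehat\cA-\cA\|_\F^2\le2\langle\cA-\widehat\cA,\cA\rangle\le2t$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A vanishing fiber normally gives $p$ equations about the factors per observation.
Our construction makes all but one of them hold for every candidate factor. Each
observation then supplies one equation, in nearly $p^{d-1}$ unknown monomials.

Fix an integer $J\ge2$ with $2(d-1)/(J+1)<\xi/2$. Put
$q=\lfloor p^{1/(J+1)}\rfloor-1$ and $\ell=(d-1)(J-1)$, and define
\[
\Gamma=\{a\subseteq[q]:|a|\le J\},\qquad
H=\{\emptyset\}\cup\{g\subseteq[q]:|g|=\ell\}.
\]
Then $q|\Gamma|\le p$, and $|H|\ge p^{d-1-\xi/2}$ for large $p$. For
$x\in\{\pm1\}^q$, write $\chi_a(x)=\prod_{i\in a}x_i$.

\medskip\noindent\textit{Step 1.} (Signed measures with trivial marginals)

\begin{lemma}\label{lem:measure}
Let $d\ge3$ and $g\in H$. There is a signed measure $\mu_g$ on
$\{(a_1,\dots,a_d)\in\Gamma^d:a_1\triangle\cdots\triangle a_d=g\}$ whose $d$ marginals
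all equal the point mass $\delta_\emptyset$, with $\|\mu_g\|_1\le1+2\ell$. For
$g=\emptyset$, it is the point mass at $(\emptyset,\dots,\emptyset)$.
\end{lemma}

\begin{proof}
Fix a mode $k$, a set $a\subseteq g$ with $1\le|a|\le J-1$, and $y\in a$. Let
$a'=a\setminus\{y\}$. Form a tuple $t$ by placing $a'$ in mode $k$ and partitioning
$g\setminus a'$ among the other modes into sets of size at most $J-1$. Choose two
distinct modes $i,j\ne k$. Let $t^{ki}$ be $t$ with membership of $y$ toggled in modes
$k$ and $i$, and define $t^{kj},t^{ij}$ likewise. All four tuples lie in $\Gamma^d$
and have symmetric difference $g$. The measure
\[
\tfrac12(\delta_{t^{ki}}+\delta_{t^{kj}}-\delta_{t^{ij}}-\delta_t)
\]
has $k$-th marginal $\delta_a-\delta_{a'}$. Its other marginals vanish, and its
$\ell_1$ norm is $2$.

Now start from the point mass at a partition of $g$ into $d$ possibly empty sets
of size at most $J-1$. Subtracting $|g|$ measures of this form removes the
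elements from the marginals one at a time.
\end{proof}

\noindent\textit{Step 2.} (Tensors with a common fiber)

Label $q|\Gamma|$ coordinate vectors as $e_{b,a}$, for $b\in[q]$ and $a\in\Gamma$, with
$e_{b,\emptyset}=e_b$. Let $\gamma=p^{-d-1}(1+\lambda/\sigma)^{-1}$, and define
\begin{align*}
w_{b,x}&=e_b+\gamma\sum_{a\in\Gamma\setminus\{\emptyset\}}\chi_a(x)e_{b,a},\\
\cT_{b,g}&=\sum_{a_1,\dots,a_d}\mu_g(a_1,\dots,a_d)\,
\gamma^{-\#\{j:a_j\ne\emptyset\}}\,e_{b,a_1}\circ\cdots\circ e_{b,a_d}.
\end{align*}
In particular, $\cT_{b,\emptyset}=e_b^{\circ d}$. Contract $\cT_{b,g}$ with $w_{b,x}$ in
every mode but $k$. The powers of $\gamma$ in those modes cancel, and
$\prod_{j\ne k}\chi_{a_j}=\chi_g\chi_{a_k}$ on the support of $\mu_g$. So the
coordinate $(b,a)$ of the result is $\gamma^{-1\{a\ne\emptyset\}}\chi_g(x)\chi_a(x)$
times the $k$-th marginal of $\mu_g$ at $a$. By Lemma \ref{lem:measure},
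\begin{equation}\label{eq:key}
\cT_{b',g}\times_{j\ne k}w_{b,x}^\top=1\{b'=b\}\,\chi_g(x)\,e_b
\qquad\text{for all }b,b',g,k,x .
\end{equation}

\noindent\textit{Step 3.} (The models)

With $L=\lambda p^d$, generate an observation from a latent vector $(z,\mathcal G)$ by
\[
\cY=L\sum_{b'\in[q]}\sum_{g\in H}z_{b',g}\cT_{b',g}+\frac\sigma2\,\mathcal G .
\]
Under $\QQ$, the latent vectors are standard Gaussian. Under $\pi_{b,\pm}$, draw $x$
uniformly, once for the whole sample. Put $u=w_{b,x}/\|w_{b,x}\|$ and
$\cA=\pm\lambda u^{\circ d}$. Draw the latent vectors independently from
$N(m_x,I-v_xv_x^\top)$, where:
\begin{itemize}
\item the unit vector $v_x$ has entry $\chi_g(x)/\sqrt{|H|}$ at $z_{b,g}$, and is zero
elsewhere;
\item the mean $m_x$ has entry $\pm\lambda/L$ at $z_{b,\emptyset}$, has $\mathcal G$ part
$2(\cA\mp\lambda e_b^{\circ d})/\sigma$, and is zero elsewhere.
\end{itemize}
Then $\E\cY=\cA$. For large $p$,
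\[
\|u-e_b\|\le2\gamma\sqrt p\le p^{-d},\qquad
\|m_x\|^2\le p^{-2d}+(4d\lambda\gamma\sqrt p/\sigma)^2\le2p^{-2d}.
\]

Write $\cE=\cE_1+\cE_2$ for the centered contributions of $z$ and $\mathcal G$. The
centered $z$ is orthogonal to $v_x$ almost surely. By \eqref{eq:key}, every fiber
$\cE_1\times_{j\ne k}u^\top$ therefore vanishes. The entries of $\cE_2$ are independent
with variance $\sigma^2/4$. Moreover,
\[
\E\|\cE_1\|_\F^2\le R^2:=L^2q|H|(1+2\ell)^2\gamma^{-2d}.
\]
A unit vector within $\delta$ of the line through $u$ is within $2\delta$ of $u$ or $-u$.
Hence $\LM_k(2,\delta)^{1/2}\le\sigma/2+2d\delta R$ for $0\le k\le d$. Since $R/\sigma$
is bounded by a fixed power of $p(1+\lambda/\sigma)$, part (a) follows.

\medskip\noindent\textit{Step 4.} (Low-degree advantage)

A polynomial in the observations is a polynomial of no larger degree in the latent
vectors. Let $\mathrm{He}_{\mathbf j}$ denote the monic Hermite polynomials in these
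variables. Expansion in this basis and Cauchy--Schwarz give
\begin{equation}\label{eq:adv}
1+\Adv_K^2\le\sum_{|\mathbf j|\le K}
\frac{(\E_{\PP_{b,\pm}}\mathrm{He}_{\mathbf j})^2}{\mathbf j!}
=\E_{x,x'}\sum_{j\le K}[t^j]\,\varphi_{x,x'}(t)^n .
\end{equation}
Here $x,x'$ are independent, $[t^j]$ extracts a coefficient, and
$\varphi_{x,x'}(t)=\sum_{\mathbf j}t^{|\mathbf j|}\,\E_x\mathrm{He}_{\mathbf j}\,
\E_{x'}\mathrm{He}_{\mathbf j}/\mathbf j!$ refers to one latent vector.

Let $g,g'$ be independent standard normal variables. Comparing generating functions
shows that $\E_x\mathrm{He}_{\mathbf j}=\E(m_x+\mathrm igv_x)^{\mathbf j}$. Put
$\varrho=v_x^\top v_{x'}$, $a=v_x^\top m_{x'}$ and $a'=m_x^\top v_{x'}$. Two Gaussian
integrations give, for small $t$,
\begin{align*}
\varphi_{x,x'}(t)&=\E\exp\{t(m_x+\mathrm igv_x)^\top(m_{x'}+\mathrm ig'v_{x'})\}\\
&=(1-\varrho^2t^2)^{-1/2}\exp\Big\{t\,m_x^\top m_{x'}
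-\frac{t^2(a^2+a'^2-2\varrho aa't)}{2(1-\varrho^2t^2)}\Big\}.
\end{align*}
Each Taylor coefficient of the exponent has magnitude at most $2p^{-2d}$. The
coefficient of $t^{2j}$ in $(1-\varrho^2t^2)^{-n/2}$ is at most $(n\varrho^2)^j$. So
\eqref{eq:adv} is at most
\[
\exp(2nKp^{-2d})\sum_{j\le K/2}n^j\,\E\varrho^{2j}.
\]
Now $\varrho=|H|^{-1}\sum_{g\in H}\chi_g(xx')$ has degree $\ell$ in the uniform signs
$x_ix_i'$, and $\E\varrho^2=1/|H|$. Hypercontractivity \cite[Theorem 9.21]{OD} states
that $\|\varrho\|_{L_{2j}}\le(2j-1)^{\ell/2}\|\varrho\|_{L_2}$. Thus
$\E\varrho^{2j}\le(K^\ell/|H|)^j$ for $2j\le K$. If $n\le p^{d-1-\xi}$ and
$K\le p^{\xi/(4\ell)}$, then $nK^\ell/|H|\le p^{-\xi/4}$. For large $p$,
\[
\Adv_K^2\le\frac{\exp(2p^{-d})}{1-p^{-\xi/4}}-1\le p^{-\xi/5}.
\]
Part (b) follows with $c=\min\{\xi/(4\ell),\,\xi/10,\,1/(J+2)\}$. \qed

\medskip
Finally, we recall the known bound for independent $N(0,\sigma^2)$ entries \cite{KWB}.
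Let $\cA=\lambda u^{\circ d}$ with $u$ uniform on $\{\pm p^{-1/2}\}^p$, and test against
pure noise. The same expansion gives
\[
\Adv_K^2=\sum_{j=1}^K\frac{(n\lambda^2/\sigma^2)^j}{j!}\,\E(u^\top u')^{dj}
\le\sum_{j\ge1}\Big\{\frac{n\lambda^2}{\sigma^2}\Big(\frac{dK}p\Big)^{d/2}\Big\}^j .
\]
This tends to zero if $n\le p^{d/2-\xi}\sigma^2/\lambda^2$ and $K\le p^{\xi/d}$.

\end{document}
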